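# Minimax rates over Besov spaces in ill-conditioned mixture-models with ranked but unknown mixing-weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-sample homogeneity problem for mixtures of $M\ge2$ bounded densities on $[0,1)$. The two samples share the same varying mixing-weights, which are unknown. We only suppose that the observations are ranked so that the matrix of weights is totally positive of order $r$, and that the smallest eigenvalue of its Gram matrix is at least $k_n$. Here $k_n\to0$ and $k_n\ge n^{-\kappa}$, with $\kappa<1$ if $r=M$ and $\kappa<1-1/(2r)$ if $2\le r<M$. We determine the minimax and minimax adaptive rates over Besov balls up to constants. Compared with known weights, the effective sample size $nk_n$ is divided by $(\ln k_n^{-1}\ln\ln k_n^{-1})^{1/3}$ if $r=M=2$, and by $(\ln k_n^{-1})^{1/2}$ if $r=M\ge3$. If $2\le r<M$, the loss is polynomial in $1/k_n$, the rate has an elbow, and the exponent $1-1/(2r)$ cannot be improved. The proofs rest on a quantitative variation diminishing inequality.

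*Keywords:* Besov spaces; Minimax theory; Mixture-models; Nonparametric tests; Total positivity

## 1. Introduction

Mixture-models with varying mixing-weights describe populations in which the group of an individual is hidden, while the probability of each group changes from one individual to another. Estimation and testing in these models were developed by Maiboroda (1996, 2000); see Maiboroda and Sugakova (2012) for a medical application. Minimax homogeneity tests were obtained by Butucea and Tribouley (2006) for one component and by Autin and Pouet (2011, 2012) for several.

Autin and Pouet (2014) studied the ill-conditioned case. Their two samples of size $n$ share the same known weights, and the smallest eigenvalue $k_n$ of the Gram matrix of these weights tends to zero. For a smoothness $s>1/4$, they obtained

- the minimax rate $(nk_n)^{-2s/(4s+1)}$,
- a loss of $\sqrt{\ln\ln n}$ in the effective sample size $nk_n$ when $s$ is unknown and $k_n$ decreases slowly enough.

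Their tests invert the Gram matrix, an operation that is very sensitive to the values of the weights when $k_n$ is small. Yet one often knows only how to *rank* the individuals. For instance, patients from two populations may be matched on age, and later stages of a disease may become more frequent with age according to an unknown law. We therefore ask: what remains of the rate when only the ranking is known?

We measure the strength of the ranking by the order $r$ of total positivity of the matrix of weights. For bounded densities on $[0,1)$, every $s>0$, and $k_n$ tending to zero as in Assumption 2.1, we prove that the minimax rate over this class of weights is

- $\big(nk_n/(\ln k_n^{-1}\ln\ln k_n^{-1})^{1/3}\big)^{-2s/(4s+1)}$ if $r=M=2$,
- $\big(nk_n/(\ln k_n^{-1})^{1/2}\big)^{-2s/(4s+1)}$ if $r=M\ge3$,
- $\big(nk_n^{1+1/(4r-4)}\big)^{-2s/(4s+1)}\vee\big(nk_n^{1+\alpha}\big)^{-s/(2s+\alpha)}$, with $\alpha=1/(2r-1)$, if $2\le r<M$.

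Thus full total positivity replaces the knowledge of the weights up to logarithmic factors, whereas one missing order costs a power of $k_n$. We also give the adaptive rates. The cost of adaptation now depends on $k_n$: it can vanish, or be of order $(\ln\ln n)^{1/6}$.

To our knowledge this problem has not been studied. The closest results concern Gaussian sequences. Wei et al. (2019) test against a scalar monotone mean, Lepski and Spokoiny (1999) against a scalar mean of inhomogeneous smoothness, and Liu et al. (2021) against a single jump in an unknown direction. In our problem both the profile of the signal along the ranking and its direction are unknown, and the complexity of the profile has to be deduced from $r$ and $k_n$. Garg et al. (2023) also test with unknown non-identical distributions, but their alternatives concern the average distribution. Here the average distributions of the two samples may coincide under the alternative.

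Section 2 describes the setting and Section 3 gives the procedures and the rates. Section 4 concludes, and all proofs are in Appendix A.

## 2. Setting of the study

### 2.1. Mixture-model with ranked mixing-weights

Fix $M\ge2$. We observe independent variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$, where $Y_i$ and $Z_i$ have densities
$$\sum_{l=1}^M\omega_l(i)p_l\qquad\text{and}\qquad\sum_{l=1}^M\omega_l(i)q_l .$$
The $n\times M$ matrix $\Omega=(\omega_l(i))$ is stochastic: its entries are nonnegative and each row sums to one. Its Gram matrix is $\Gamma_n=n^{-1}\Omega^\top\Omega$. The components and $\Omega$ are all unknown.

A matrix is $TP_r$ (resp. strictly $TP_r$) if its minors of order at most $r$ are nonnegative (resp. positive). For $1\le r\le M$, let $\mathcal W_r(k)$ be the set of stochastic $TP_r$ matrices whose Gram matrix has smallest eigenvalue at least $k$.

The property $TP_1$ gives no information. The property $TP_2$ says that the hidden label increases with $i$ in the likelihood ratio order; for $M=2$ it means that $\omega_2(i)$ is nondecreasing. Weights $\omega_l(i)\propto\pi_l\exp(\eta_lt_i)$, with $\pi_l>0$ and arbitrary increasing sequences $(\eta_l)$ and $(t_i)$, are $TP_M$ (see Karlin, 1968).

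**Assumption 2.1.** We have $2\le r\le M$, $k_n\to0$, and $k_n\ge n^{-\kappa}$ for large $n$, where $\kappa<1$ if $r=M$ and $\kappa<1-1/(2r)$ if $r<M$.

The ranking is used through the following proposition. Parts (i) and (iii) are classical. Part (ii) is the quantitative statement that we need when $r<M$, a case in which the number of sign changes of $\Omega\theta$ can be arbitrarily large. Its exponent is then optimal, by Lemma A.2.

**Proposition 2.1.** *Let $\Omega$ be a stochastic $TP_r$ matrix of rank $M$, with $2\le r\le M$. Let $h=\Omega\theta$ with $\|\theta\|_\infty\le1$.*

*(i) Each column of $\Omega$ has total variation at most $2$.*

*(ii) If $h_{i_1},\dots,h_{i_N}$, with $i_1<\dots<i_N$, alternate in sign and have moduli at least $a>0$, then*
$$N\le2^{r+1}M\,a^{-1/(r-1)}.$$

*(iii) If $r=M$, then $\{1,\dots,n\}$ splits into at most $M-1$ intervals on which $h$ is monotone.*

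### 2.2. Hypotheses testing problem

Fix $R>1$. All components are densities on $[0,1)$ bounded by $R$. The null hypothesis is the set $\Theta_0$ where $p_l=q_l$ for all $l$. With the Besov ball defined below, put
$$\Theta_1(s,\rho)=\Big\{p_l-q_l\in\mathcal B^s_{2,\infty}(R)\text{ for all }l,\quad\max_l\|p_l-q_l\|_2\ge\rho\Big\}.$$
The risk of a test $\Delta$ against a set $\Theta$ of alternatives is
$$\mathcal R_n(\Delta,\Theta)=\sup_{\mathcal W_r(k_n)\times\Theta_0}\mathbb P(\Delta=1)+\sup_{\mathcal W_r(k_n)\times\Theta}\mathbb P(\Delta=0).$$
In the non-adaptive case $s>0$ is known. In the adaptive case it is only known to lie in $[s_*,s^*]$, with $0<s_*<s^*<\infty$.

From now on we write
$$k=k_n,\qquad L=\ln(1/k),\qquad D=k^{-1/(2r-2)},\qquad\alpha=1/(2r-1).$$
For $x\ge1$, define
$$H(x)=\begin{cases}x+x^{1/3}\big(L\ln(e+L/x)\big)^{2/3}&\text{if }r=M=2,\\ x+L&\text{if }r=M\ge3,\\ x+D&\text{if }2\le r<M,\end{cases}$$
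and
$$\rho_n(s,x)=\Big(\frac{nk}{\sqrt{H(x)}}\Big)^{-2s/(4s+1)}\vee\Big(\mathbf 1_{\{r<M\}}\,(nk^{1+\alpha})^{-s/(2s+\alpha)}\Big).\tag{1}$$

### 2.3. Wavelet setting

Let $\phi_{j\nu}$ and $\psi_{j\nu}$, for $j\ge0$ and $0\le\nu<2^j$, be the Haar scaling functions and wavelets on $[0,1)$. We use the Besov balls
$$\mathcal B^s_{2,\infty}(R)=\Big\{f\in\mathbb L_2:\ \sup_{j\ge0}2^{2js}\sum_{j'\ge j}\sum_\nu\langle f,\psi_{j'\nu}\rangle^2\le R^2\Big\}.$$
At level $j$, we set $m=2^j$ and
$$X_i=\big(\phi_{j\nu}(Y_i)-\phi_{j\nu}(Z_i)\big)_{0\le\nu<m}\in\mathbb R^m .$$
Under the null hypothesis, the $X_i$ are independent and symmetric whatever the weights.

## 3. Optimal testing procedures

For Euclidean random vectors $\xi_i$ and disjoint index sets $I,I'$, put $W=\sum_{i\in I}\xi_i$ and
$$T=\frac{\sum_{i\in I'}\langle W,\xi_i\rangle}{\big(\sum_{i\in I'}\langle W,\xi_i\rangle^2\big)^{1/2}},\qquad\text{with }0/0=0.\tag{2}$$
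This is a self-normalized form of the cross statistics of Kim and Ramdas (2024) and Shekhar et al. (2022). For a *profile* $v\in\mathbb R^n$, let $T_v$ be (2) with $\xi_i=v_iX_i$, where $I$ and $I'$ are the odd and the even indices.

A *net* of an $N$-dimensional Euclidean space means a fixed symmetric $1/2$-net of its unit sphere with at most $2\cdot5^N$ points. For every vector $c$ of the space, it contains a $v$ with $\langle v,c\rangle\ge\|c\|/2$. In each case we define one or two families of statistics.

*Case $r=M$.* Let $b_0=\lceil nk/(16M)\rceil$. For each multiple $\iota$ of $b_0$ in $[0,n)$, let $\chi_{\iota,1},\chi_{\iota,2},\dots$ be the indicators, normalized to unit Euclidean norm, of those integer intervals
$$\big(\iota+(2^{u-1}-1)b_0,\ \iota+(2^u-1)b_0\big],\qquad u\ge1,$$
that lie in $\{1,\dots,n\}$. Such geometric blocks go back to Birgé (1987).

- If $M\ge3$, there is one family. It consists of the $T_v$ with $v$ in a net of $\mathrm{span}_u(\chi_{\iota,u})$, for some $\iota$.
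- If $M=2$, put $d=\lceil L\sqrt{x/H(x)}\rceil$. The first family consists of the $T_v$ with $v$ in a net of the span of some $d$ of the $\chi_{0,u}$ (of all of them if there are fewer). The second family uses the profile $v=\sum_u\chi_{0,u}$.

Each of these families is completed by the mirror images of its profiles under $i\mapsto n+1-i$. The combination of a scan and a sum is borrowed from submatrix detection (Butucea and Ingster, 2013).

*Case $2\le r<M$.* For the integers $u\ge0$ such that $a_u:=2^{u-2}\sqrt k\le1/2$, put
$$D_u=2^{-u/(r-1)}D,\qquad K_0=2^{r+5}M,\qquad\ell_u=\Big\lceil\frac{n4^{-u}}{64rK_0D}\Big\rceil .$$
Let $U$ be the smallest $u\ge0$ with $2^{-u/(r-1)}D\le m$.

- The first family consists of the $T_v$ with $v=\sum_{u\ge U}a_u\mathbf 1_{S_u}$, where $S_u$ is a union of at most $K_0D_u$ intervals $(t\ell_u,t'\ell_u]\subset(0,n]$ with $t,t'$ integers.
- The second family is indexed by $g$ in a net of $\mathbb R^m$ and by integers $1\le b\le n$ and $0\le t\le n$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $3rb$ and discard the remainder. Split each block $B$ into its residue classes $B^1,\dots,B^{3r}$ modulo $3r$. *Retain* $B$ if
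$$b^{-1/2}\Big|\sum_{i\in B^c}\langle g,X_i\rangle\Big|\ge t\qquad\text{for all }c=3,\dots,3r.$$
Then compute (2) with $\xi_i=b^{-1/2}\langle g,X_i\rangle e_B$ for $i\in B$. Here $(e_B)$ is an orthonormal basis indexed by the retained blocks, and $I,I'$ are the unions of their classes $B^1,B^2$.

In all cases, the test $\Delta(j,x)$ rejects when some statistic in one of the families $\mathcal F$ exceeds
$$\sqrt{2y_{\mathcal F}},\qquad y_{\mathcal F}=x+\ln(2\,\mathrm{card}\,\mathcal F).$$
Its level is at most $e^{-x}$ for every $n$ and all weights, even if the ranking is wrong (see Section A.2).

### 3.1. Non-adaptive case

#### 3.1.1. Testing procedure $\Delta_{s,\gamma}$

For $s>0$ and $\gamma\in(0,1)$, let $j_{n,s}$ be the smallest integer $j\ge0$ with $2^{-js}\le\rho_n(s,1)$. We set $\Delta_{s,\gamma}=\Delta(j_{n,s},\ln(4/\gamma))$.

#### 3.1.2. Optimality of $\Delta_{s,\gamma}$ and minimax rate

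**Theorem 3.1 (Upper bound).** *Under Assumption 2.1, for $s>0$ and $\gamma\in(0,1)$, there is $C_\gamma=C_\gamma(M,R)$ such that, for $C\ge C_\gamma$,*
$$\limsup_{n\to\infty}\mathcal R_n\big(\Delta_{s,\gamma},\Theta_1(s,C\rho_n(s,1))\big)\le\gamma .$$

**Theorem 3.2 (Lower bound).** *Under Assumption 2.1, for $s>0$ and $\gamma\in(0,1)$, there is $c_\gamma=c_\gamma(M)>0$ such that, for $0<C<c_\gamma$,*
$$\liminf_{n\to\infty}\inf_\Delta\mathcal R_n\big(\Delta,\Theta_1(s,C\rho_n(s,1))\big)>\gamma .$$

**Corollary 3.1.** *Under Assumption 2.1, the minimax rate is $\rho_n(s,1)$, whose order is given in the introduction.*

When $r<M$ and $k_n=n^{-\kappa}$, the second term of (1) takes over for $\kappa>(2r-2)/(2r-1+2s)$. Beyond this elbow, ill-conditioning also changes the exponent of $n$ in (1).

### 3.2. Adaptive case

#### 3.2.1. Testing procedure $\Delta_*$

Let $\Delta_*$ be the maximum of the tests $\Delta(j,3\ln\ln n)$ over $0\le j\le2\log_2n+1$, over the values $2^{-t}$ of $k$ with $1\le t\le\log_2n+1$, and over the orders $2,\dots,M$. This test depends on none of $s$, $R$, $k_n$ and $r$.

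#### 3.2.2. Optimality of $\Delta_*$ and minimax adaptive rate

Put $\Theta_1^*(C)=\bigcup_{s\in[s_*,s^*]}\Theta_1(s,C\rho_n(s,\ln\ln n))$.

**Theorem 3.3 (Upper bound).** *Under Assumption 2.1, for $\gamma\in(0,1)$, there is $C^*_\gamma=C^*_\gamma(M,R)$ such that, for $C\ge C^*_\gamma$,*
$$\limsup_{n\to\infty}\mathcal R_n(\Delta_*,\Theta_1^*(C))\le\gamma .$$

**Theorem 3.4 (Lower bound).** *Under Assumption 2.1, there is $c_*=c_*(M)>0$ such that, for $0<C<c_*$,*
$$\lim_{n\to\infty}\inf_\Delta\mathcal R_n(\Delta,\Theta_1^*(C))=1 .$$

**Corollary 3.2.** *Under Assumption 2.1, the minimax adaptive rate is $\rho_n(s,\ln\ln n)$.*

Adaptation is therefore free if $r=M\ge3$ and $\ln\ln n=O(L)$, or if $r<M$ and $\ln\ln n=O(D)$. If $M=2$ and $L\ge(\ln\ln n)^2$, it divides the effective sample size by a factor of order $(\ln\ln n)^{1/6}$.

### 3.3. Limits of the model

**Theorem 3.5.** *Let $k_n\to0$ and $nk_n\to\infty$. Suppose either that $r=1$, or that $2\le r<M$ and $nk_n^{2r/(2r-1)}\to0$. Then, for every $s>0$ and every fixed $0<\rho\le1\wedge(R-1)$,*
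$$\lim_{n\to\infty}\inf_\Delta\mathcal R_n(\Delta,\Theta_1(s,\rho))=1 .$$

So the ranking cannot simply be dropped, and the exponent $1-1/(2r)$ in Assumption 2.1 cannot be increased.

## 4. Conclusion

With known weights, the rate depends on the design only through $nk_n$. With ranked weights, $k_n$ plays a second role: together with $r$, it controls the complexity of the profile along which a difference between components can hide. This complexity is logarithmic in $1/k_n$ when $r=M$ and polynomial when $2\le r<M$.

Our results give rates and not exact constants, and they use the equality of the weights in the two samples. For $r=M$ the test $\Delta_{s,\gamma}$ involves polynomially many statistics. For $r<M$ the families are exponentially large, and we do not know whether the same rates can be reached in polynomial time.

## Appendix A. Proofs of theorems

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M$ and $R$, and $n$ is taken large enough. Put
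$$d_*=(m/k)^\alpha=m^\alpha D^{1-\alpha},\qquad\Lambda(m,x)=\sqrt{mH(x)}\vee\big(\mathbf 1_{\{r<M\}}d_*\big).$$
The rate $\rho=\rho_n(s,x)$ is the solution of
$$nk\rho^2=\Lambda(\rho^{-1/s},x).\tag{3}$$
Since $H(x)/x$ is nonincreasing and $\alpha\le1/3$, we have $\Lambda(tm,t'x)\le\sqrt{tt'}\,\Lambda(m,x)$ for $t,t'\ge1$.

When $M=2$, put $G_x=\sqrt{H(x)/x}$. Then $G_x^2=1+(t\ln(e+t))^{2/3}$ with $t=L/x$. For $t\le1$ we have $G_x\le2$. For $t\ge1$ we have $G_x^3\asymp t\ln(e+t)$ and $\ln(eG_x)\asymp\ln(e+t)$. Hence $1\le G_x\lesssim(L\ln L)^{1/3}$, $H(x)\lesssim x+L$, and
$$\frac L{G_x}\ln(eG_x)\lesssim H(x),\quad\text{with the reverse inequality as well if }G_x\ge8.\tag{4}$$

### A.1. Proof of Proposition 2.1

We use two classical facts (Karlin, 1968; Pinkus, 2010).

- For $t>0$, all minors of the square matrix $(e^{-t(i-i')^2})$ are positive.
- (Fekete's criterion.) If all minors of order at most $q$ formed from consecutive rows and consecutive columns are positive, then the matrix is strictly $TP_q$.

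Multiply $\Omega$ on both sides by matrices of the first kind and renormalize the rows. By the Cauchy–Binet formula and the rank condition, the result is strictly $TP_r$, and it tends to $\Omega$ as $t\to\infty$. Strict alternations of $h$ or of its increments survive small perturbations. We may therefore suppose that $\Omega$ is strictly $TP_r$.

*A differentiation step.* For $1\le l<M$, put
$$F_l(i)=\sum_{u>l}\omega_u(i),\qquad E_{il}=F_l(i+1)-F_l(i).$$
Consider the minor of $E$ with rows $i,\dots,i+q-1$ and columns $l_1<\dots<l_q$, where $q\le r-1$. It equals the following determinant on the rows $i,\dots,i+q$:
$$\det(1,F_{l_1},\dots,F_{l_q})=\det(1-F_{l_1},F_{l_1}-F_{l_2},\dots,F_{l_q}).$$
The columns on the right are sums of successive nonempty groups of columns of $\Omega$. The determinant is thus a sum of positive minors. By Fekete's criterion, $E$ is strictly $TP_{r-1}$. In particular each $F_l$ increases, which proves (i).

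The row sums $\sigma_i$ of $E$ satisfy $\sum_i\sigma_i\le M$. The matrix $\Omega'=(E_{il}/\sigma_i)$ is stochastic, is strictly $TP_{r-1}$, and has $M-1$ columns. With $\theta'_l=(\theta_{l+1}-\theta_l)/2$, we have
$$h_{i+1}-h_i=2\sigma_i(\Omega'\theta')_i,\qquad\|\theta'\|_\infty\le1.\tag{5}$$

*Proof of (ii).* We show by induction on $r$ that $aN^{r-1}\le(2^{r+1}M)^{r-1}$ for strictly $TP_r$ stochastic matrices with any number of rows. If $r=1$ or $N=1$, this follows from $a\le1$.

Otherwise, keep only the rows $i_1,\dots,i_N$ and apply (5). The $N-1$ entries of $\Omega'\theta'$ alternate, and the $i$th has modulus at least $a/\sigma_i$. At most $(N-1)/4$ of the $\sigma_i$ exceed $4M/(N-1)$, and deleting one entry removes at most two sign changes. So $\Omega'\theta'$ has an alternating subsequence of length at least $(N-1)/2\ge N/4$, with moduli at least $aN/(8M)$. The induction hypothesis gives
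$$aN^{r-1}\le8M\,4^{r-2}(2^rM)^{r-2}=(2^{r+1}M)^{r-1}.$$

*Proof of (iii).* Applied to the rows of an alternating sequence, (5) lowers its length, the number of columns and the order $r$ by one. With one column, $h$ is constant. So alternating sequences have length at most $M$ when $r=M$. Apply this to the matrix $\Omega'$ built from all the rows: the increments of $h$ change sign at most $M-2$ times. $\square$

### A.2. Errors of the test $\Delta(j,x)$

**Lemma A.1.** *Let the $\xi_i\in\mathbb R^N$ in (2) be independent, and let $y\ge1$.*

*(a) If they are symmetric, then $\mathbb P(T>\sqrt{2y})\le e^{-y}$.*

*(b) Let $\mu=\sum_I\mathbb E\xi_i$ and $\mu'=\sum_{I'}\mathbb E\xi_i$. Suppose that $\sum_{I\cup I'}\mathbb E\langle\xi_i,e\rangle^2\le\sigma^2$ for all unit vectors $e$, where $\sigma>0$. If $\|\mu-\mu'\|\le\|\mu\|/2$ and $\|\mu\|^2\ge K\sigma^2(\sqrt{Ny}+y)$ with $K>0$, then $\mathbb P(T\le\sqrt{2y})\lesssim1/K$.*

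**Proof.** For (a), condition on $W$ and on the moduli $|\langle W,\xi_i\rangle|$, $i\in I'$, and apply Hoeffding's inequality to the signs, in the spirit of Efron (1969).

For (b), we may suppose $K\ge1$. Let $S$ be the numerator of $T$ and $V$ its squared denominator. We have $\mathbb ES=\langle\mu,\mu'\rangle\ge\|\mu\|^2/2$ and $\mathbb E\|W\|^2\le\|\mu\|^2+N\sigma^2$. Conditioning on $W$ gives
$$\mathbb EV\le\sigma^2\mathbb E\|W\|^2,\qquad\mathrm{Var}\,S\le\sigma^2\mathbb E\|W\|^2+\sigma^2\|\mu'\|^2 .$$
By the inequalities of Chebyshev and Markov,
$$\mathbb P\big(S\le\|\mu\|^2/4\big)+\mathbb P\big(2yV\ge\|\mu\|^4/16\big)\lesssim y\,\frac{\sigma^2\|\mu\|^2+N\sigma^4}{\|\mu\|^4}\lesssim\frac1K.\qquad\square$$

Part (a) and a union bound show that $\Delta(j,x)$ has level at most $e^{-x}$. For the statistics with retained blocks, we first condition on the classes $B^3,\dots,B^{3r}$.

Let $\delta_l=(\langle p_l-q_l,\phi_{j\nu}\rangle)_\nu\in\mathbb R^m$.

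**Proposition A.1.** *Under Assumption 2.1, the following holds for large $n$, uniformly in $\Omega\in\mathcal W_r(k)$, $m\ge(\ln n)^2$ and $1\le x\le\ln n$. If $nk\max_l\|\delta_l\|^2\ge4K\Lambda(m,x)$, then*
$$\mathbb P(\Delta(j,x)=0)\lesssim K^{-1/2}.$$

**Proof.** We may suppose that $K$ exceeds a large constant.

*Step 1: reduction to a profile.* Choose $g$ in the net of $\mathbb R^m$ such that
$$\tau:=\Big(\sum_l\langle g,\delta_l\rangle^2\Big)^{1/2}\ge\frac12\max_l\|\delta_l\|.$$
Put $\theta_l=\langle g,\delta_l\rangle/\tau$ and $h=\Omega\theta$. Then
$$\mathbb E\langle g,X_i\rangle=\tau h_i,\qquad\|h\|_\infty\le1,\qquad\|h\|^2\ge nk,\qquad nk\tau^2\ge K\Lambda(m,x),\qquad\tau\lesssim1.$$
Changing $g$ into $-g$ if needed, we suppose that $\|h_+\|\ge\|h_-\|$. Note also that $\mathbb E\langle e,X_i\rangle^2\le4R$ for every unit vector $e$.

Write $\|v\|_{BV}=\|v\|_\infty+\sum_i|v_{i+1}-v_i|$. Suppose that a nonzero profile $v$ of a family $\mathcal F$ satisfies, for some $\eta\gtrsim1/L$,
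$$\langle v,h\rangle\gtrsim\sqrt{\eta nk}\,\|v\|,\qquad\|v\|_{BV}\lesssim\frac{L\|v\|}{\sqrt{nk}},\qquad\sqrt{my_{\mathcal F}}+y_{\mathcal F}\lesssim\eta\Lambda(m,x).\tag{6}$$
For $T_v$ we have $\|\mu+\mu'\|\ge\tau\langle v,h\rangle$. Abel summation and Proposition 2.1(i) give
$$\|\mu-\mu'\|\le\sum_l\|\delta_l\|\,\Big|\sum_i(-1)^iv_i\omega_l(i)\Big|\le6M\tau\|v\|_{BV}.$$
The ratio $\|\mu-\mu'\|/\|\mu+\mu'\|$ is $O(L^{3/2}/(nk))=o(1)$. So Lemma A.1(b) applies with $\sigma^2=4R\|v\|^2$, and the second-type error is $\lesssim1/K$. In Steps 2 to 4 it thus suffices to check (6).

*Step 2: $r=M$.* By Proposition 2.1(iii), there is an interval $J=(i_0,i_1]$ on which $h$ is nonnegative and monotone, with
$$\sum_Jh_i^2\ge nk/(2M)\ge4b_0.$$
Using mirror images, we may suppose that $h$ is nonincreasing on $J$. Let $\iota$ be the smallest multiple of $b_0$ with $\iota\ge i_0$, and put $c_u=\langle h,\chi_{\iota,u}\rangle$.

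If the $u$th block lies in $J$, then the sum of $h_i^2$ over the part of the next block lying in $J$ is at most $2c_u^2$. The first block and $(i_0,\iota]$ together contribute at most $2b_0$. Hence
$$\|c_+\|^2\ge\frac12\Big(\sum_Jh_i^2-2b_0\Big)\ge\frac14\sum_Jh_i^2.\tag{7}$$
There are $O(L)$ blocks, and all profiles satisfy $\|v\|_{BV}\lesssim b_0^{-1/2}\|v\|$. Moreover $H(x)\lesssim\ln n\le m$.

If $M\ge3$, there are $O(1/k)$ values of $\iota$, so $y_{\mathcal F}\lesssim x+L=H(x)$. By (7), a point of the net satisfies (6) with $\eta=1$.

*Step 3: the case $M=2$.* Now $h$ is nonincreasing everywhere. We take $J=\{h\ge0\}$ and $\iota=0$, so that $\|c_+\|^2\ge\|h_+\|^2/4$.

Suppose that the $d$ largest coordinates of $c_+$ have squared norm at least $\|h_+\|^2/8$. Then a profile of the first family satisfies (6) with $\eta=1$, because (4) gives
$$y_{\mathcal F}\lesssim x+(L/G_x)\ln(eG_x)\lesssim H(x).$$

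Otherwise the remaining coordinates have squared norm at least $\|h_+\|^2/8$. Each is at most $\|c_+\|_1/d$, so $\|c_+\|_1^2\ge d\|h_+\|^2/8$. Monotonicity gives $(c_u)_-\le2^{-1/2}(c_{u+1})_-$, and each $(c_u)_-$ is at most $\|h_-\|$. Therefore $\|c_-\|_1\le4\|h_+\|$, and
$$\sum_uc_u\ge\big(\sqrt{d/8}-4\big)\|h_+\|\gtrsim\sqrt{dnk},$$
since $d\to\infty$. The profile $\sum_u\chi_{0,u}$ has squared norm $O(L)$, and $y_{\mathcal F}\lesssim x$ for its family. It satisfies (6) with $\eta=1/G_x$.

*Step 4: $r<M$, high levels.* Let $E_u$ be the union of those maximal intervals of $\{h>a_u\}$ that contain a point where $h\ge2a_u$. Between two such intervals there is a point where $h\le a_u$. Apply Proposition 2.1(ii), with amplitude $a_u/4$, to
$$\tfrac12\big(h-\tfrac32a_u\mathbf 1\big)=\Omega\,\tfrac12\big(\theta-\tfrac32a_u\mathbf 1\big).$$
It shows that $E_u$ consists of at most $K_0D_u$ intervals. Every $i$ with $2a_u\le h_i<4a_u$ belongs to $E_u$. Hence
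$$\frac{nk}2\le\|h_+\|^2\le\frac{nk}4+k\sum_u4^u|E_u|,\qquad\text{so}\qquad\sum_u4^u|E_u|\ge\frac n4.\tag{8}$$

Suppose first that $\sum_{u\ge U}4^u|E_u|\ge n/8$. Round the intervals of $E_u$ inwards to multiples of $\ell_u$, and call the result $S_u$. Since $\sum_u2^{-u/(r-1)}\le2r$,
$$\sum_u4^u|E_u\setminus S_u|\le\sum_u4^u\,2K_0D_u(\ell_u-1)\le n/16 .$$
The profile $v=\sum_{u\ge U}a_u\mathbf 1_{S_u}$ thus satisfies $\|v\|^2\ge nk/256$. Also $0\le v\le2h_+$, which gives $\langle v,h\rangle\ge\|v\|^2/2$. As $a_uD_u\lesssim1$ and there are $O(L)$ levels, $\|v\|_{BV}\lesssim L$.

The set $S_u$ is determined by at most $2K_0D_u$ endpoints among $O(4^uD)$. Therefore
$$y_{\mathcal F}\lesssim x+\sum_{u\ge U}(u+1)D_u\lesssim x+(U+1)D_U .$$
If $m\ge D$, then $U=0$ and $y_{\mathcal F}\lesssim H(x)\lesssim m$. If $m<D$, then $m\le d_*$ and
$$y_{\mathcal F}\lesssim m\ln(eD/m)\lesssim m(D/m)^{1-\alpha}=d_* .$$
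In both cases (6) holds with $\eta=1$.

*Step 5: $r<M$, low levels.* By (8), the remaining case is $m<D$ and $\sum_{u<U}4^u|E_u|\ge n/8$. Put
$$z_u=d_*/D_u,\qquad w_u=\min(z_u,1/z_u)^{1/3}.$$
The sequence $(z_u)$ is geometric, so $\sum_uw_u\lesssim1$. Fix $u<U$ with $4^u|E_u|\gtrsim nw_u$, and write $z=z_u$, $w=w_u$. From $m<D_u\le D$, $D/d_*\le d_*/m$ and $(D/d_*)^{2r-2}=d_*/m$, we get
$$w\ge m/d_*\ge k^\alpha,\qquad4^u=z^{2r-2}d_*/m.\tag{9}$$

We use the statistic of the second family indexed by $g$ and by
$$b=\Big\lfloor\frac{|E_u|}{12rK_0D_u}\Big\rfloor,\qquad t=\begin{cases}0&\text{if }z\le1,\\4\lceil z^{1/3}\rceil&\text{if }z>1.\end{cases}$$
Here $t\le n$, because $z\le D\le\sqrt n$. Since $4^uD_u\lesssim1/k$,
$$b\gtrsim\frac{nw}{4^uD_u}\gtrsim nk^{1+\alpha}\to\infty .$$
By (9), the total number of blocks is
$$N\lesssim z^{2r-3}d_*^2/(mw).\tag{10}$$

Put $\mu_B^c=\tau b^{-1/2}\sum_{i\in B^c}h_i$. The total variation of $h$ is at most $2M$, so for all $c,c'$,
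$$\sum_B|\mu^c_B-\mu^{c'}_B|\le2M\tau b^{-1/2}\le1.\tag{11}$$
Call a block *good* if it lies in $E_u$. Good blocks cover all but at most $6rbK_0D_u\le|E_u|/2$ points of $E_u$, so there are at least $D_u$ of them. On a good block,
$$(\mu_B^c)^2\ge\tau^2ba_u^2\gtrsim nk\tau^2w/D_u\ge Kzw .$$
Each normalized sum in the retention rule has variance at most $4R$. If $z>1$, then $zw=z^{2/3}\asymp t^2$, and Chebyshev's inequality shows that a good block is discarded with probability $\lesssim1/K$. If $z\le1$, no block is discarded. So, outside an event of probability $\lesssim1/K$, at least half of the good blocks are retained, and
$$Q:=\sum_{B\text{ retained}}(\mu_B^1)^2\gtrsim Kwd_*\ge Km.\tag{12}$$

Let $N_0$ be the number of retained blocks with $|\mu_B^1|\le1$. If $z\le1$, then $z^{2r-3}\le z=w^3$, and (10) gives $N_0\lesssim w^2d_*^2/m$. If $z>1$, a block with $|\mu_B^1|\le1$ has $|\mu_B^c|\le2\le t/2$ for all $c$, by (11). By independence of its classes, it is retained with probability at most
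$$(16R/t^2)^{3r-2}\lesssim z^{-(2r-2)}.$$
As $1/z=w^3$, (10) again gives $\mathbb EN_0\lesssim w^2d_*^2/m$. In both cases $N_0\le Kw^2d_*^2/m$ outside an event of probability $\lesssim1/K$.

Now condition on the classes $B^3,\dots,B^{3r}$, outside these two exceptional events. At most $Q+N_0$ blocks are retained, and $y_{\mathcal F}\lesssim m$. By (12),
$$\sqrt{(Q+N_0)y_{\mathcal F}}+y_{\mathcal F}\lesssim\sqrt{Qm}+\sqrt K\,wd_*+m\lesssim Q/\sqrt K .$$
Lemma A.1(b) applies with $\sigma^2=8R$ and $\|\mu\|^2=Q$, since $\|\mu-\mu'\|\le1$ by (11). The conditional error is $\lesssim K^{-1/2}$. $\square$

### A.3. Proofs of Theorems 3.1 and 3.3

Let $\rho=\rho_n(s,x_0)$, with $x_0=1$ for Theorem 3.1 and $x_0=\ln\ln n$ for Theorem 3.3. By Assumption 2.1, we have $n^\epsilon\le\rho^{-1/s}\le n^2$ for some $\epsilon>0$, uniformly for $s$ in a bounded set.

Let $j$ be the smallest integer with $m=2^j\ge\rho^{-1/s}$. On $\Theta_1(s,C\rho)$, the Besov condition and (3) give, for $C>R$ and $x\ge x_0$,
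$$nk\max_l\|\delta_l\|^2\ge(C^2-R^2)nk\rho^2\ge\frac{C^2-R^2}{\sqrt{2x/x_0}}\,\Lambda(m,x).$$
With $x=\ln(4/\gamma)$, the level is at most $\gamma/4$, and Proposition A.1 proves Theorem 3.1.

The level of $\Delta_*$ is $\lesssim(\ln n)^2e^{-3\ln\ln n}\to0$. For its power, consider its member with the level $j$ above, the true order $r$, and the dyadic value $k'\in(k/2,k]$. We have $\mathcal W_r(k)\subset\mathcal W_r(k')$, and $k'$ satisfies Assumption 2.1 with a slightly larger $\kappa$. Replacing $k$ by $k'$ changes $\Lambda$ by a bounded factor. Proposition A.1 with $x=3x_0$ proves Theorem 3.3. $\square$

### A.4. Least favorable mixing-weights

In this subsection the constants depend only on $M$.

**Lemma A.2.** *Let $1\le r<M$ and $n\ge4M$. There are $c_1>0$ and $\theta\in\mathbb R^M$ with $\|\theta\|_\infty=1$, both independent of $n$, with the following property. Let $h\in\mathbb R^n$ vanish for $i>n/2$ and be constant on each of $Q$ intervals partitioning $\{i\le n/2\}$. If $\|h\|_\infty\le c_1Q^{-(r-1)}$, then $h=\Omega\theta$ for some $\Omega\in\mathcal W_r(c_1\|h\|^2/n)$.*

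**Proof.** Let $\beta(t)=((1+lt)^{r-1})_{1\le l\le r+1}$, and let $S(t)$ be the sum of its entries. Put $\theta_l=\theta_1(-1)^{l-1}\binom r{l-1}$ for $l\le r+1$ and $\theta_l=0$ otherwise, with $\theta_1>0$ chosen so that $\|\theta\|_\infty=1$. An $r$th difference annihilates polynomials of degree $r-1$, so $\theta$ is orthogonal to every $\beta(t)$.

Attach the nodes $t=1/Q,2/Q,\dots,1$ to the $Q$ intervals, and write $h(t)$ for the corresponding value of $h$. Add the nodes $2,\dots,r+1$, with $h(t)=0$. At each node form the row
$$\beta(t)+\varepsilon(t)e_1,\qquad\varepsilon(t)=\frac{S(t)h(t)}{\theta_1-h(t)} .$$
After division by its sum, this row has inner product $h(t)$ with $\theta$.

A minor of order $q\le r$ at nodes $t_1<\dots<t_q$ equals $\prod_{a<a'}(t_{a'}-t_a)$ times a determinant of divided differences of orders $0,\dots,q-1$. When $\varepsilon=0$, this last determinant has bounded entries and is at least one. To see the lower bound, apply the Cauchy–Binet formula to
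$$(1+lt)^{r-1}=\sum_\nu\binom{r-1}\nu t^\nu l^\nu .$$
Generalized Vandermonde determinants at positive increasing nodes are positive, and the term with exponents $0,\dots,q-1$ already gives the bound.

The nodes are $1/Q$-separated, so the divided differences of $\varepsilon$ of order at most $r-1$ are bounded by $(2Q)^{r-1}\|\varepsilon\|_\infty\lesssim c_1$. For small $c_1$, all minors of order at most $r$ therefore remain positive.

Normalize the rows, pad them with zeros, and append the rows $e_{r+2},\dots,e_M$. Repeat the first $Q$ rows along their intervals. Fill the indices $i>n/2$ with the last $M-1$ rows, in order, each at least $n/(4M)$ times. These operations preserve $TP_r$, and the resulting matrix satisfies $\Omega\theta=h$.

The last $M-1$ rows form a fixed basis of $\theta^\perp$. For $\vartheta=a\theta+\vartheta^\perp$, it follows that
$$\sqrt n\,\|\vartheta^\perp\|\lesssim\|\Omega\vartheta\|,\qquad|a|\,\|h\|\le\|\Omega\vartheta\|+\sqrt n\,\|\vartheta^\perp\| .$$
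Thus $\|h\|\,\|\vartheta\|\lesssim\|\Omega\vartheta\|$. Decreasing $c_1$ if necessary ends the proof. $\square$

Let $\bar\zeta$ be the mean of $m$ independent Rademacher variables. We use the standard bounds
$$\mathbb Ee^{t\bar\zeta}\le e^{t^2/(2m)}\quad(t\in\mathbb R),\qquad\mathbb Ee^{tm\bar\zeta^2}\le(1-2t)^{-1/2}\quad(0\le t<1/2).\tag{13}$$

**Proposition A.2.** *Let $2\le r\le M$, $k\to0$ and $nk\to\infty$. There are constants $\epsilon_0,C_1>0$ such that the following holds for large $n$ and all $1\le x\le m$. There exist $\theta$ with $\|\theta\|_\infty=1$ and a random $\Omega\in\mathcal W_r(k)$ such that, whenever $\epsilon\le\epsilon_0$ and $\lambda:=nk\varrho^2\le\epsilon\Lambda(m,x)$,*
$$\Xi:=\mathbb E\exp\big(\varrho^2\langle h,h'\rangle\bar\zeta\big)\le e^{C_1\epsilon^2x}.$$
*Here $h$ and $h'$ are copies of $\Omega\theta$, and $h,h',\bar\zeta$ are independent.*

**Proof.** *Case $r=M\ge3$.* Cut the indices into $\lfloor n/b\rfloor$ blocks of length $b=\lceil nk\rceil$, the last block absorbing the remainder. Put $J=\lfloor n/b\rfloor-M+1\ge1/(2k)$, and choose one of the blocks $2,\dots,J+1$ uniformly.

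Use the row $e_1$ before this block and $e_2$ on it. Then use $e_3,\dots,e_{M-1}$ on one block each, and $e_M$ on all remaining blocks. This matrix is $TP_M$, and its Gram matrix is diagonal with entries at least $k$.

For $\theta=e_2$, the product $\langle h,h'\rangle$ equals $b\le2nk$ with probability $1/J$ and vanishes otherwise. By (13),
$$\Xi\le1+J^{-1}\big(e^{2\epsilon^2(x+L)}-1\big)\le e^{2\epsilon^2x}\Big(1+J^{-1}\big(e^{2\epsilon^2L}-1\big)\Big).$$
By convexity, $e^{2\epsilon^2L}-1\le2\epsilon^2/k$ when $2\epsilon^2\le1$. Hence $\Xi\le e^{6\epsilon^2x}$.

*Case $r=M=2$.* Let $b=\lceil20nk\rceil$, and let $N\asymp L$ be the largest integer with $4^Nb\le n/2$. Put
$$f_u=(4^ub)^{-1/2}\mathbf 1_{[1,4^ub]},\qquad\text{so that}\qquad\langle f_u,f_{u'}\rangle=2^{-|u-u'|}.$$
Let $G=\lfloor G_x\rfloor$ and $d=\lfloor N/G\rfloor\asymp L/G_x$. For $1\le t\le d$, draw $u_t$ independently and uniformly in $\{(t-1)G+1,\dots,tG\}$. Set
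$$h=(20nk/d)^{1/2}\sum_{t=1}^df_{u_t}.$$
This vector is nonincreasing, takes values in $[0,1]$, vanishes for $i>n/2$, and satisfies $\|h\|^2\ge20nk$.

Take the rows $(h_i,1-h_i)$ and $\theta=e_1$. The matrix is $TP_2$. For every $\vartheta\in\mathbb R^2$,
$$\sqrt{n/2}\,|\vartheta_2|\le\|\Omega\vartheta\|,\qquad|\vartheta_1-\vartheta_2|\,\|h\|\le(1+\sqrt2)\|\Omega\vartheta\| .$$
Hence $\|\vartheta\|\,\|h\|\le(3+\sqrt2)\|\Omega\vartheta\|$. Since $(3+\sqrt2)^2<20$, we get $\Omega\in\mathcal W_2(k)$.

We have $\langle h,h'\rangle=60nkV/d$, with $V=\frac13\sum_{t,t'}2^{-|u_t-u'_{t'}|}$. By (13),
$$\Xi\le\mathbb E\exp\big(1800\,\epsilon^2H(x)V^2/d^2\big).$$
Given $(u'_t)$, the variable $V$ is a sum of $d$ independent variables in $[0,1]$, with total mean at most $d/G$. If $G<8$, then $H(x)\le64x$, and the bound $V\le d$ suffices.

If $G\ge8$, Chernoff's bound gives, for $e^2d/G\le v\le d$,
$$\mathbb P(V\ge v)\le\exp\Big(-v\ln\frac{vG}{ed}\Big)\le\exp\Big(-\frac{v^2\ln(eG)}{3d}\Big).$$
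The last inequality holds because $v^{-1}\ln(vG/(ed))$ decreases on this range and $\ln(G/e)\ge\frac13\ln(eG)$. So $V^2$ is stochastically smaller than $e^4d^2/G^2+3d\,\mathcal E/\ln(eG)$, where $\mathcal E$ is a standard exponential variable. By (4), $H(x)V^2/d^2$ is stochastically smaller than a constant times $x+\mathcal E$. The result follows for small $\epsilon_0$.

*Case $r<M$.* For a small constant $c_2\le1$, put
$$d=\lfloor c_2(D\wedge d_*)\rfloor,\qquad G=\lceil d_*/m\rceil,\qquad b=\Big\lfloor\frac n{2dG}\Big\rfloor,\qquad a=(4kG/c_1)^{1/2}.$$
Then $d\to\infty$. If $m\ge D$, we have $G=1$ and $d\asymp D$. If $m<D$, we have $G\le2d_*/m$ and $d\asymp d_*$. In both cases
$$d^{2r-2}G\le2c_2^{2r-2}/k.\tag{14}$$
In particular $dG=o(n)$, and $b\ge n/(4dG)$.

Among the indices $i\le n/2$, take $d$ disjoint groups of $G$ blocks of length $b$. Independently in each group, choose one block uniformly and set $h=\pm a$ on it, with a fair sign. Set $h=0$ elsewhere. Then $\|h\|^2=dba^2\ge nk/c_1$, and $h$ has at most $3d$ constant pieces. By (14), $a(3d)^{r-1}\le c_1$ if $c_2$ is small enough. Lemma A.2 provides $\theta$ and $\Omega\in\mathcal W_r(k)$.

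If $x>D$, then $m>D$ and $\Lambda(m,x)^2\le2mx$. The bound $|\langle h,h'\rangle|\lesssim nk$ and (13) give the result.

Suppose now that $x\le D$, and put $\beta=\varrho^2a^2b\lesssim\lambda/d$. If $m\ge D$, then $\Lambda\asymp\sqrt{mD}$ and $G=1$. If $m<D$, then $\Lambda\asymp d_*$, and $\beta\le1$ for small $\epsilon_0$. In either case $\Lambda^2\lesssim dGm$ and
$$\Xi=\mathbb E\Big(1+\frac{\cosh(\beta\bar\zeta)-1}G\Big)^d\le\mathbb E\exp\big(d\beta^2\bar\zeta^2/G\big).$$
Since $d\beta^2/(Gm)\lesssim\lambda^2/(dGm)\lesssim\epsilon^2$, the second bound in (13) ends the proof. $\square$

### A.5. Proofs of Theorems 3.2, 3.4 and 3.5

We use the second moment method (Ingster and Suslina, 2003). Let $\mathbb P_0$ be the law of the data when all components are uniform. It does not depend on $\Omega$.

For a level $j$ and $\varrho\le1\wedge(R-1)$, draw $\Omega$ as in Proposition A.2. With independent Rademacher variables $\zeta_\nu$, set
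$$p_l=1,\qquad q_l=1+\theta_l\varrho\Psi,\qquad\Psi=m^{-1/2}\sum_\nu\zeta_\nu\psi_{j\nu}.$$
As $|\Psi|=1$, these are densities bounded by $R$. They belong to $\Theta_1(s,\varrho)$ whenever $m^s\varrho\le R$.

Let $\mathcal L_j$ be the prior average of the likelihood ratio $\prod_i(1+\varrho h_i\Psi(Z_i))$. Then
$$\mathbb E_0\mathcal L_j^2=\mathbb E\prod_i\big(1+\varrho^2h_ih_i'\bar\zeta\big)\le\Xi.\tag{15}$$
For two different levels, orthogonality of the wavelets gives $\mathbb E_0\mathcal L_j\mathcal L_{j'}=1$. Finally, if a prior on the alternative has average likelihood ratio $\mathcal L$, then every test has risk at least $1-\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}$.

*Proof of Theorem 3.2.* Let $\rho=\rho_n(s,1)$ and $\varrho=C\rho$ with $C\le1$. Choose $j$ with $m\le\rho^{-1/s}<2m$. By (3), $nk\varrho^2\le\sqrt2\,C^2\Lambda(m,1)$. For small $C$, Proposition A.2 and (15) bound the risk from below by
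$$1-\tfrac12\big(e^{2C_1C^4}-1\big)^{1/2}.$$
This exceeds $\gamma$ when $C$ is small enough. $\square$

*Proof of Theorem 3.4.* We average over levels, as in Spokoiny (1996). Let $x=\ln\ln n$. By (1) and Assumption 2.1, the continuous function $s\mapsto\log_2\rho_n(s,x)^{-1/s}$ decreases by at least $c\ln n$ on $[s_*,s^*]$, for some $c>0$. It therefore takes $N\ge c\ln n-1$ distinct integer values $j$, all with $2^j\ge x$.

For each of them, use the prior above with the corresponding $s$ and with $\varrho=C\rho_n(s,x)$. By (3), Proposition A.2 applies with $\epsilon=C^2$. The average $\mathcal L$ of the $N$ ratios satisfies
$$\mathbb E_0\mathcal L^2-1\le N^{-1}(\ln n)^{C_1C^4}.$$
This tends to zero when $C$ is smaller than a constant depending only on $M$. $\square$

*Proof of Theorem 3.5.* Take $j=0$ and $\varrho=\rho$. If $2\le r<M$, then $\Lambda(1,1)\ge k^{-\alpha}$. So Proposition A.2 applies with $x=1$ and $\epsilon=nk^{1+\alpha}\to0$, and the risk tends to one.

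If $r=1$, let the $h_i$, for $i\le n/2$, be independent and uniform on $\{-c_1,c_1\}$, and let the other $h_i$ vanish. By Lemma A.2, $h=\Omega\theta$ with $\Omega\in\mathcal W_1(k)$ for large $n$. The average of $\prod_i(1+\rho h_i\Psi(Z_i))$ over $h$ is identically one, so no test has risk below one. $\square$
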